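\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\F{\mathbf F}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\title{Well-Filtered Signals: Sharp Calculus and Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Following Juditsky and Nemirovski, call a signal on $\Z^d$ well-filtered with parameter $\rho$ if, for every window width $T$, it is reproduced with small bias by a linear filter of $\ell_2$-norm at most $\rho(2T+1)^{-d/2}$. Such signals can be denoised without knowing the filter, at a price polynomial in $\rho$. We ask two questions about the class itself:
\begin{itemize}
\item[--] how does $\rho$ behave when many signals are added?
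\item[--] which signals are well-filtered?
\end{itemize}
The known bound on $\rho$ for a sum is exponential in the number of terms. We prove that for $d\ge2$ the quantity $\rho^{2/d}$ is subadditive up to a factor depending only on $d$, and that this cannot be improved. We also prove that a signal is well-filtered on the whole grid if and only if it solves an elliptic difference equation. For an equation with symbol $P$ and order $k$ in dimension $d\ge2$, the best $\rho^{2/d}$ is, within a factor $O(\ln 2k)$, equal to $k$ plus the weak $L^d$ norm of $\nabla\ln|P|$.
\end{abstract}

\section{Introduction}
Let a deterministic or random signal $(s_\tau)_{\tau\in\Z^d}$ be observed in noise,
\begin{equation}\label{obs}
y_\tau=s_\tau+\sigma\epsilon_\tau ,
\end{equation}
where the real and imaginary parts of the $\epsilon_\tau$ are independent $\mathcal N(0,1)$ variables, independent of $s$. Juditsky and Nemirovski \cite{JN} call $s$ \emph{well-filtered} if, for every $T$, some time-invariant filter of width $T$ and $\ell_2$-norm at most $\rho(2T+1)^{-d/2}$ reproduces $s$ with bias $O(T^{-d/2})$. They show that such a signal can be recovered by convex optimization at a nearly parametric rate, although the filter is unknown. The price of adaptation is polynomial in $\rho$, and some polynomial price is unavoidable \cite{JN,HJNO15}. The scope of the method therefore depends on which signals have a moderate $\rho$.

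On this point \cite{JN} offers examples, among them exponential polynomials and discrete harmonic functions, and a calculus. Its main rule \cite[Proposition 6]{JN} says that a linear combination of $m$ signals with parameters $\rho_1,\dots,\rho_m$ is well-filtered with
\begin{equation}\label{old}
\rho^+=(2m-1)^{d/2}\,2^m\rho_1\cdots\rho_m .
\end{equation}
Much better bounds were later found for signals in, or close to, a shift-invariant space of \emph{finite} dimension $k$. A polynomial bound for sums of harmonic oscillations is given in \cite{JN15}, and the bound $\rho^2=O(k)$ in \cite{OHJN16,HJNO18}. Ostrovskii \cite{Ost} obtains the latter with a filter whose symbol takes values in $[0,1]$. The bound $O(k)$ comes from counting dimensions, and counting fails for the other examples of \cite{JN}. Harmonic functions on a box of side $T$ form a space of dimension of order $T^{d-1}$, which gives a squared filter norm $O(1/T)$ in place of $O(T^{-d})$. To our knowledge, (\ref{old}) has not been improved for general well-filtered signals, and the class has not been characterized. So we ask:

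\medskip\noindent
\textsl{(?) What does $\rho$ measure? In particular, what is its true growth under addition, and for which signals is it finite?}
\medskip

Our answer is that $\rho^{2/d}$ behaves like the order of an elliptic equation. For $d\ge2$ we replace (\ref{old}) with
\[
(\rho^+)^{2/d}=C(d)\,\big(\rho_1^{2/d}+\dots+\rho_m^{2/d}\big),
\]
under the same hypotheses as in \cite{JN}, and show that this is optimal. We then show that the signals well-filtered on all of $\Z^d$ are exactly the solutions of elliptic difference equations, and we compute $\rho$ from the symbol of the equation up to a logarithm of its order.

The common tool is the \emph{peak order} of a signal at a frequency $\omega$. This is the least order of a filter that annihilates the signal and whose symbol takes values in $[0,1]$ and equals $1$ at $\omega$. Products of such filters have the same properties, so peak orders are subadditive. We prove that $\rho^{2/d}$ is equivalent to the weak $L^d$ norm of the peak order.

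The closest precedent we know for the characterization is Zielezny's theorem \cite{Zie}, which singles out elliptic differential operators by the functional dimension of their solution spaces. The classical devices of harmonic analysis that we use are credited where they occur. We treat two-sided filters only; the well-predicted signals of \cite{JN} are not considered.

Section \ref{s:prob} contains the definitions. Section \ref{s:main} states the rule for sums and the estimates of $\rho$, and Section \ref{s:fam} describes the family of well-filtered signals. The proofs are in the Appendix.

\section{Problem statement}\label{s:prob}
Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\noindent\textsl{Filters.}
\begin{itemize}
\item For $\tau\in\Z^d$ let $|\tau|=\max_i|\tau_i|$. A \emph{filter} is a finitely supported complex field $q=(q_\tau)$. Its order $\ord q$ is the least $T\ge0$ with $q_\tau=0$ for $|\tau|>T$, and $|q|_p$ is its $\ell_p$-norm. It acts on signals by $(q(\Delta)s)_t=\sum_\tau q_\tau s_{t-\tau}$.
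\item We identify $q$ with its symbol $q(x)=\sum_\tau q_\tau e^{i\tau^Tx}$ on $\T^d=(\R/2\pi\Z)^d$. Filters then form a ring under multiplication. We write $\|q\|=\max_x|q(x)|$, and $\bar q$ for the filter with symbol $\overline{q(x)}$.
\item On $\T^d$, $\mu$ is the normalized Lebesgue measure and $|x|$ is the max-norm of the representative of $x$ in $[-\pi,\pi]^d$. The weak $L^d$ (quasi)norm is
\[
\|u\|_{d,\infty}=\sup_{\lambda>0}\lambda\,\mu\{|u|>\lambda\}^{1/d}.
\]
\end{itemize}

\subsection{Well-filtered signals}
The next definition is from \cite{JN}, with the reference point moved to the origin.
\begin{defn}
Let $\theta\ge0$, $\rho\ge1$, and let $L$ be a nonnegative integer or $\infty$. A random field $s$ is \emph{well-filtered}, $s\in\F_L(\theta,\rho)$, if for every integer $T$, $0\le T\le L$, there is a deterministic \emph{certifying filter} $q=q^{(T)}$ of order at most $T$ with
\[
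|q|_2\le\frac{\rho}{(2T+1)^{d/2}},\qquad
\sup_{|\tau|\le L}\Big[E\big|((1-q)(\Delta)s)_\tau\big|^2\Big]^{1/2}\le\frac{\theta}{(2T+1)^{d/2}}.
\]
\end{defn}

\subsection{Difference equations}
A system of equations $P_j(\Delta)s=0$ generates an ideal $I$ in the ring of filters. The space of all fields is the algebraic dual of this ring, so $q$ reproduces all solutions of the system if and only if $1-q\in I$.
\begin{defn}
For an ideal $I$, let $\rho(I)\in[1,\infty]$ be the least $\rho\ge1$ such that for every $T\ge0$ there is a filter $q$ with
\[
\ord q\le T,\qquad 1-q\in I,\qquad |q|_2\le\rho(2T+1)^{-d/2}.
\]
For the ideal $(P)$ generated by one filter we write $\rho(P)$.
\end{defn}
With $I_s=\{p:\ p(\Delta)s=0\text{ a.s.}\}$, the inclusion $s\in\F_\infty(0,\rho)$ means that $\rho\ge\rho(I_s)$.

The definition has a statistical meaning. Least squares is minimax in a Gaussian linear model. Hence the minimax squared risk of estimating $s_0$ from $(y_\tau)_{|\tau|\le T}$, over all solutions of the system, is $2\sigma^2\min\{|q|_2^2:\ord q\le T,\ 1-q\in I\}$. Lower bounds on filter norms are thus lower bounds for all estimators.

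\section{Main results}\label{s:main}
\subsection{Linear combinations}
\begin{thm}\label{t:sum}
Let $s^j\in\F_L(\theta_j,\rho_j)$, and let $\lambda_j$ be a square integrable complex random variable independent of $s^j$, $j=1,\dots,m$. Put $\ell=1$ if $d\ge2$ and $\ell=1+\ln m$ if $d=1$. Then $\sum_j\lambda_js^j\in\F_{\lfloor L/2\rfloor}(\theta^+,\rho^+)$, where
\begin{equation}\label{new}
\rho^+=C\Big(\ell\sum_{j=1}^m\rho_j^{2/d}\Big)^{d/2},\qquad
\theta^+=C\rho^+\sum_{j=1}^m\theta_j\,[E|\lambda_j|^2]^{1/2}.
\end{equation}
The certifying filters do not depend on the $\lambda_j$.
\end{thm}

For $d\ge2$ the value of $\rho^+$ is optimal, however large a bias one is ready to accept.
\begin{thm}\label{t:opt}
There is $\rho_0=\rho_0(d)$ with the following property. Let $\rho_1,\dots,\rho_m\ge\rho_0$ and $A=\sum_j\rho_j^{2/d}$. There are signals $s^j\in\F_\infty(0,\rho_j)$ whose sum $s$ belongs to a class $\F_\infty(\theta,\rho)$ only if $\rho^{2/d}\ge cA$. Moreover, for every $T\ge1$, every filter of order at most $T$ that reproduces $s$ satisfies $|q|_2^2\ge c\,(1+T/A)^{-d}$.
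\end{thm}

\noindent\textsl{Comments.} By \cite[Theorem 4]{JN}, for $s\in\F_L(\theta,\rho)$ and $T\le L/3$, Algorithm A of that paper recovers $s_0$ from (\ref{obs}) with root mean square error at most
\[
C\rho^3\big(\theta+\sigma\rho\sqrt{1+\ln(2T+1)}\big)(2T+1)^{-d/2}.
\]
For a sum of $m$ signals from $\F_L(\theta,\rho)$, with $d\ge2$ and $T\le L/6$, Theorem \ref{t:sum} turns this into
\[
Cm^{2d}\rho^4\big(m\theta+\sigma\sqrt{1+\ln(2T+1)}\big)(2T+1)^{-d/2}.
\]
So the same algorithm, run with $\rho^+$ from (\ref{new}), remains consistent when the number of components grows as a small power of $T$. The rule (\ref{old}) allows only $m=O(\ln T)$.

For $d=1$ and $L=\infty$ the factor $\ell$ can be dropped; see Section \ref{s:fam}. We do not know whether it is needed for $d=1$ and finite $L$.

\subsection{What $\rho$ measures}
\begin{defn}
The \emph{peak order} $N_I(\omega)$ of an ideal $I$ at $\omega\in\T^d$ is the least integer $n\ge1$ for which some $f\in I$ has $\ord f\le n$ and $0\le f\le1=f(\omega)$. It is $\infty$ if there is no such $n$.
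\end{defn}
Multiplying filters gives
\begin{equation}\label{subadd}
N_{IJ}\le N_I+N_J .
\end{equation}
\begin{thm}\label{t:crit}
For every $d\ge1$ and every ideal $I$,
\[
c\,\|N_I\|_{d,\infty}\le\rho(I)^{2/d}\le C\,\|N_I\|_{d,\infty}.
\]
\end{thm}
This explains the exponent $2/d$ in (\ref{new}). It also explains the role of $d=1$, since weak $L^d$ is normable only for $d>1$. For a single equation the answer can be read from the symbol.
\begin{thm}\label{t:form}
Let $d\ge2$. Let $P$ be a filter of order $k\ge1$, shifted so that its order is as small as possible, and put
\[
\Gamma(P)=k+\big\|\nabla\ln|P|\big\|_{d,\infty},
\]
the gradient being taken pointwise off the zeros of $P$. Then
\[
c\,\Gamma(P)\le\rho(P)^{2/d}\le C\,\Gamma(P)\ln(2k).
\]
\end{thm}
The constants depend neither on the coefficients of $P$ nor on $k$. We have not been able to decide whether the factor $\ln(2k)$ is necessary.

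\section{The family of well-filtered signals}\label{s:fam}
For a filter $P\ne0$ and $a\in\T^d$, let $\ini_aP$ be the \emph{initial form} of $P$ at $a$, that is, the nonzero homogeneous term of lowest degree in the Taylor series of $x\mapsto P(a+x)$.
\begin{defn}
A filter $P\ne0$ is \emph{elliptic} if for every $a\in\T^d$ the form $\ini_aP$ has no zeros in $\R^d\setminus\{0\}$.
\end{defn}
\begin{thm}\label{t:inv}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] $\F_\infty(\theta,\rho)\subset\F_\infty(0,C\rho)$ for all $\theta$ and $\rho$.
\item[(ii)] A random field $s$ belongs to some class $\F_\infty(\theta,\rho)$ if and only if $P(\Delta)s=0$ a.s.\ for some deterministic elliptic filter $P$.
\item[(iii)] $\rho(P)<\infty$ if and only if $P$ is elliptic.
\end{enumerate}
\end{thm}
No growth condition is imposed on $s$. The assumption $L=\infty$ matters: on a finite box, any sufficiently small signal is well-filtered with a given $\theta>0$.

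\medskip\noindent\textsl{I. Dimension one.} Every nonzero filter is elliptic, so the signals well-filtered on $\Z$ are exactly the exponential polynomials. If $s^j\in\F_\infty(\theta_j,\rho_j)$, then by (i) a filter $q$ of order at most $C\rho_j^2$ with $|q|_2<1$ reproduces $s^j$, and $1-q\ne0$. The product of these filters $1-q$ annihilates $\sum_js^j$ and generates an ideal of codimension at most $C\sum_j\rho_j^2$. Lemma \ref{l:codim} below then gives (\ref{new}) with $\ell=1$.

\medskip\noindent\textsl{II. Regular operators.} In \cite{JN}, an operator with symbol $\delta(x)=\sum_lw_le^{i\alpha_l^Tx}$, $w_l\ne0$, is called regular if the $\alpha_l$ span $\R^d$, $\sum_l|w_l|\le1$ and $\sum_l|w_l|\alpha_l=0$. Its fixed points are shown there to be well-filtered. At a zero of $1-\delta$ the initial form is $\frac12\sum_l|w_l|(\alpha_l^Tx)^2$, so $1-\delta$ is elliptic. For probability weights and $d\ge2$ the zero mean condition is also necessary, since otherwise $\ini_0(1-\delta)$ is a multiple of a real linear form.

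\medskip\noindent\textsl{III. Other equations.} No maximum principle is required. The discrete Cauchy--Riemann operator $(e^{ix_1}-1)+i(e^{ix_2}-1)$ is elliptic, and so is any product of elliptic filters. The transport, heat and wave symbols
\[
e^{ix_1}-e^{ix_2},\qquad 1-e^{ix_1}\cos x_2,\qquad \cos x_1-\cos x_2
\]
are not. No estimator recovers all their solutions at the parametric rate, even when the equation is known.

\section{Appendix}
\subsection{Preliminaries}
We use the following standard facts (see \cite{Zyg}).
\begin{itemize}
\item Bernstein's inequality $\|\partial_iq\|\le\ord q\cdot\|q\|$, and the bounds $|q|_1\le(2\ord q+1)^{d/2}|q|_2$ and $|pq|_2\le\|p\|\,|q|_2$.
\item For real $u\ge1$, let $\varphi_u$ be the product over the coordinates of Fej\'er kernels of order $\lceil u\rceil$, normalized by $\varphi_u(0)=1$. Then
\begin{equation}\label{fejer}
\max\{0,1-Cu^2|x|^2\}\le\varphi_u(x)\le(1+cu^2|x|^2)^{-1}.
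\end{equation}
\item (Plancherel--P\'olya.) Split $\T^d$ into $n^d$ equal cubes $B_l$. If $\ord q\le n$, then
\begin{equation}\label{pp}
\sum_l\sup_{B_l}|q(x)|^2\le Cn^d|q|_2^2 .
\end{equation}
Indeed, on a cube of side $h$ we have $\sup|q(x)|^2\le Ch^{-d}\sum_{\alpha\in\{0,1\}^d}\int|(h\partial)^\alpha q|^2$. Sum over the cubes and use Parseval's equality.
\end{itemize}

The next lemma is the construction of \cite[Proposition 2.1]{Ost}, written for $d$ variables.
\begin{lem}\label{l:codim}
If an ideal $I$ has codimension $k<\infty$, then for every $T\ge0$ there is a filter $r$ with $\ord r\le T$, $1-r\in I$, $0\le r\le1$ and $|r|_2^2\le k(T+1)^{-d}$.
\end{lem}
\begin{proof}
Let $W$ be the space of filters supported in $\{0,\dots,T\}^d$. Every orthonormal basis $(e_i)$ of $W$ satisfies $\sum_ie_i\bar e_i\equiv(T+1)^d$. Choose one with $e_i\in I$ for $i>k$, and put $r=(T+1)^{-d}\sum_{i\le k}e_i\bar e_i$. Then $|r|_2^2\le\int r\,d\mu\le k(T+1)^{-d}$.
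\end{proof}

The following fact is also known; for $d=1$ it goes back to Stein and N.~Weiss \cite{SW69}.
\begin{lem}\label{l:weak}
Let $u_j\ge0$ and $\|u_j\|_{d,\infty}\le a_j$, $j=1,\dots,m$. Then $\|\sum_ju_j\|_{d,\infty}\le C\ell\sum_ja_j$, with $\ell$ as in Theorem \ref{t:sum}.
\end{lem}
\begin{proof}
Let $a=\sum_ja_j$ and $\varepsilon_j=a_j/a$. The set where some $u_j$ exceeds $\lambda$ has measure at most $(a/\lambda)^d$. Off this set, $\sum_ju_j>\lambda$ implies $\sum_ju_j'>\lambda/2$, where $u'_j=u_j1\{\varepsilon_j\lambda/2<u_j\le\lambda\}$. Integrating the distribution function gives $\int u_j'\,d\mu\le2^d\varepsilon_ja^d\lambda^{1-d}$ for $d\ge2$, and $\int u'_j\,d\mu\le a\varepsilon_j(1+\ln(2/\varepsilon_j))$ for $d=1$. It remains to use Markov's inequality and $\sum_j\varepsilon_j\ln(1/\varepsilon_j)\le\ln m$.
\end{proof}

\subsection{From filters to peaks and back}
Call a filter $f$ a \emph{$u$-peak at $\omega$} if
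\[
\max\{0,1-u^2|x-\omega|^2\}\le f(x)\le1\qquad\text{for all }x\in\T^d .
\]
A product of $u_j$-peaks at $\omega$ is a $(\sum_ju_j)$-peak at $\omega$, since $1-\prod_jf_j\le\sum_j(1-f_j)$.

\medskip\noindent\textsl{$1^0$.} We first turn a filter of moderate growth into an exact peak. This step is what prevents the loss of a constant factor per summand.
\begin{lem}\label{l:peak}
Let $u,B\ge1$, and let $p\ge0$ be a filter such that for some $b\in\R^d$ with $|b|\le Bu$,
\[
|p(\omega+x)-1-b^Tx|\le Bu^2|x|^2(1+u|x|)^B,\qquad x\in[-\pi,\pi]^d .
\]
Then there is a filter $g$ of order at most $C_Bu$ such that $gp$ is a $C_Bu$-peak at $\omega$ and $0\le g(\omega+x)\le C_B(1+u|x|)^{-B}$. Here $C_B$ depends only on $B$ and $d$.
\end{lem}
\begin{proof}
Let $\omega=0$, $n=\lceil u\rceil$ and
\[
h(x)=\Big(1-\frac1{2n}\sum_ib_i\sin nx_i\Big)^2 .
\]
Then $0\le h\le C_B$ and $|h(x)-1+b^Tx|\le C_Bu^2|x|^2$. The identity
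\[
ph-1=(p-1-b^Tx)h+(1+b^Tx)(h-1+b^Tx)-(b^Tx)^2
\]
gives $|ph-1|\le C_Bz^2(1+z)^B$, where $z=u|x|$. With $c$ from (\ref{fejer}), choose an integer $\kappa\ge B$, depending only on $B$ and $d$, such that $1+C_Bz^2(1+z)^B\le(1+cz^2)^\kappa$ for all $z\ge0$. Put $g=h\varphi_u^\kappa$. By (\ref{fejer}), $g$ has the stated decay, $0\le gp\le1$, and $gp\ge1-C_Bz^2$ for $z\le1$. For $z\ge1$ the last bound is trivial.
\end{proof}

\noindent\textsl{$2^0$.} A filter of small norm yields peaks at most frequencies. The function $M$ below is a variant of Peetre's maximal function \cite{Pee}.
\begin{lem}\label{l:max}
Let $n\ge1$ be an integer, $\rho\ge1$, $\ord q\le n$ and $|q|_2\le\rho n^{-d/2}$. Put
\[
M(\omega)=\max\Big\{1,\ \max_x\frac{|q(x)|^{2/d}}{|x-\omega|+1/n}\Big\}.
\]
Then $\|M\|_{d,\infty}\le C\rho^{2/d}$. If $M(\omega)\le n/2$, there is a filter $G$ with $\ord G\le Cn$ and $\|G\|\le C$ such that $G(1-q)$ is a $CM(\omega)$-peak at $\omega$.
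\end{lem}
\begin{proof}
Let $a_l=\sup_{B_l}|q(x)|^2$. If $M(\omega)>\lambda\ge1$, then $|x-\omega|+1/n<a_l^{1/d}/\lambda$ for some $l$ and $x\in B_l$. So $\omega$ lies within $\pi a_l^{1/d}/\lambda$ of the centre of $B_l$. By (\ref{pp}), $\mu\{M>\lambda\}\le\lambda^{-d}\sum_la_l\le C\rho^2\lambda^{-d}$. For $\lambda<1$ the bound $\mu\{M>\lambda\}\le\rho^2\lambda^{-d}$ is trivial.

Now let $\omega=0$, $M=M(0)\le n/2$ and $v=q^4$. Then
\begin{equation}\label{vb}
|v(x)|\le(M/n+M|x|)^{2d}\le(M/n)^2(1+n|x|)^{2d}.
\end{equation}
The filter $w=v\varphi_n^d$ has order at most $Cn$, and $\|w\|\le CM^2/n^2$. Its value and gradient at $0$ are those of $v$. By Bernstein's inequality, $|\nabla v(0)|\le CM^2/n\le CM$, and the second derivatives of $w$ are bounded by $CM^2$. We claim that
\[
|v(x)-v(0)-\nabla v(0)^Tx|\le CM^2|x|^2(1+M|x|)^{2d}.
\]
For $|x|\le1/n$ this follows from Taylor's formula for $w$ and from $|v-w|=|v|(1-\varphi_n^d)\le CM^2|x|^2$. For $|x|\ge1/n$ we have $|v(x)|\le(2M|x|)^{2d}$ by (\ref{vb}), and the other two terms are at most $CM^2|x|^2$.

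Since $|v(0)|\le1/4$, the filter $p=(1-v)(1-\bar v)/|1-v(0)|^2$ satisfies the hypothesis of Lemma \ref{l:peak} with $u=M$ and some $B=B(d)\ge4d+2$. With $g$ from that lemma, put
\[
G=g\,(1+q+q^2+q^3)(1-\bar v)/|1-v(0)|^2 .
\]
Then $G(1-q)=gp$ and $\ord G\le Cn$. Finally, $|q(x)|\le(1+M|x|)^{d/2}$, so the decay of $g$ gives $\|G\|\le C$.
\end{proof}

\noindent\textsl{$3^0$.} Next we choose the window width separately at each frequency. The lower limit $n_0$ on the width will serve to control the bias.
\begin{lem}\label{l:scale}
Let $n_0\ge1$ be an integer, $n_0\le n^*\le\infty$, and $\mathcal N=\{2^in_0:\ i\ge0,\ 2^in_0\le n^*\}$. For $n\in\mathcal N$, let $q^{(n)}$ satisfy the hypotheses of Lemma \ref{l:max} with a common $\rho$. Then there is a function $u\ge1$ with $\|u\|_{d,\infty}\le C\rho^{2/d}$ and the following property. Whenever $u(\omega)$ is finite and at most $n^*$, there are $\nu=\nu(\omega)\in\mathcal N$ and a filter $G_\omega$ such that
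\[
\nu\le n_0+u(\omega),\qquad\ord G_\omega\le C\nu,\qquad\|G_\omega\|\le C,
\]
and $G_\omega(1-q^{(\nu)})$ is a $Cu(\omega)$-peak at $\omega$. All these objects are Borel in $\omega$.
\end{lem}
\begin{proof}
Let $M_n$ be the function that Lemma \ref{l:max} associates with $q^{(n)}$. Let $\nu(\omega)$ be the least $n\in\mathcal N$ with $M_n(\omega)\le n/2$. If there is none, put $\nu(\omega)=2\sup\mathcal N$, which is infinite or exceeds $n^*$. Define $u=M_{n_0}$ where $\nu=n_0$, and $u=\nu$ elsewhere.

Suppose that $u(\omega)>\lambda$. If $\nu(\omega)=n_0$, then $M_{n_0}(\omega)>\lambda$. Otherwise the least $n\in\mathcal N$ exceeding $\lambda/2$ exists and is smaller than $\nu(\omega)$, so $M_n(\omega)>\lambda/4$. This $n$ does not depend on $\omega$. Hence $\mu\{u>\lambda\}\le C\rho^2\lambda^{-d}$.

If $u(\omega)$ is finite and at most $n^*$, then $\nu\in\mathcal N$ and $M_\nu(\omega)\le\min\{\nu/2,u(\omega)\}$. Lemma \ref{l:max} provides $G_\omega$, by formulas that are Borel in $\omega$.
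\end{proof}

\noindent\textsl{$4^0$.} Conversely, peaks can be assembled into a filter of small norm by means of a Jackson kernel.
\begin{lem}\label{l:glue}
Let $U\ge1$ be Borel with $\|U\|_{d,\infty}\le a$. Let $n\ge1$ be an integer, $b\ge1$, and $\Omega=\{U\le n\}$. For $\omega\in\Omega$, let $F_\omega$ be a $bU(\omega)$-peak at $\omega$ of order at most $bn$, Borel in $\omega$. Put $F_\omega=0$ off $\Omega$, and
\[
K=\varphi_n^{2d}\Big/\int\varphi_n^{2d}\,d\mu,\qquad Q(x)=\int K(x-\omega)\,(1-F_\omega(x))^d\,d\mu(\omega).
\]
Then $\ord Q\le d(b+2)n$, $|Q|_2^2\le Cb^{2d}(a/n)^d$, and
\begin{equation}\label{rep}
1-Q(x)=\int_\Omega K(x-\omega)S_\omega(x)F_\omega(x)\,d\mu(\omega),\qquad S_\omega=\sum_{i=0}^{d-1}(1-F_\omega)^i .
\end{equation}
\end{lem}
\begin{proof}
The bound on the order and (\ref{rep}) are immediate. By (\ref{fejer}), $K(x)\le Cn^d(1+n|x|)^{-4d}$, whence $\int K(x)|x|^{2d}d\mu\le Cn^{-2d}$. Since $0\le Q\le1$,
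\[
|Q|_2^2\le\int Q\,d\mu\le\mu\{U>n\}+C(b/n)^{2d}\int_\Omega U^{2d}\,d\mu .
\]
The first term is at most $(a/n)^d$. The last integral is at most $\int_0^n2d\lambda^{2d-1}(a/\lambda)^d\,d\lambda=2a^dn^d$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sum}}
Let $A_j=\rho_j^{2/d}\ge1$ and $A=\sum_jA_j$, and let $q^{j,\nu}$ be the certifying filter of width $\nu$ for $s^j$. Fix $T\le L/2$ and put $n=\lfloor c_0T\rfloor$, where $c_0=c_0(d)\le1/2$ is chosen below. If $n<A$, then $2T+1\le CA$ and the filter $Q=1$ is as required. So let $n\ge A$. Then
\begin{equation}\label{nj}
n\ge c_0T/2,\qquad n_j:=\lfloor nA_j/A\rfloor\ge\max\{1,\ nA_j/(2A)\}.
\end{equation}

\noindent\textsl{$1^0$. The filter.} Apply Lemma \ref{l:scale} to the filters $q^{j,\nu}$ with $n_0=n_j$ and $n^*=n$. This gives $u_j$, $\nu_j$ and peaks
\[
f_{j,\omega}=G_{j,\omega}\,(1-q^{j,\nu_j(\omega)}).
\]
By Lemma \ref{l:weak}, $U=\sum_ju_j$ satisfies $\|U\|_{d,\infty}\le C\ell A$. On $\Omega=\{U\le n\}$ all the $f_{j,\omega}$ are defined. Their product $F_\omega$ is a $CU(\omega)$-peak at $\omega$, of order at most
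\[
C\sum_j\nu_j(\omega)\le C\sum_j\big(n_j+u_j(\omega)\big)\le2Cn .
\]
Lemma \ref{l:glue} yields a filter $Q$ with $\ord Q\le Cn$ and $|Q|_2^2\le C(\ell A/n)^d$.

For each $j$, split the integral (\ref{rep}) according to the value of $\nu_j(\omega)$. We get
\begin{equation}\label{dec}
1-Q=\sum_\nu H_{j,\nu}\,(1-q^{j,\nu}),
\end{equation}
where $\nu\le n$ runs over $n_j,2n_j,4n_j,\dots$ and
\[
H_{j,\nu}(x)=\int_{\Omega\cap\{\nu_j=\nu\}}K(x-\omega)S_\omega(x)G_{j,\omega}(x)\prod_{i\ne j}f_{i,\omega}(x)\,d\mu(\omega).
\]
Here $\ord H_{j,\nu}\le Cn$, and $\|H_{j,\nu}\|\le C$ because $0\le f_{i,\omega}\le1$. The constants in this step do not depend on $c_0$. Choose $c_0$ so that $Q$ and all $H_{j,\nu}$ have order at most $T/2$. By (\ref{nj}), $|Q|_2\le\rho^+(2T+1)^{-d/2}$ with $\rho^+$ as in (\ref{new}).

\medskip\noindent\textsl{$2^0$. The bias.} Fix $j$ and let $r=q^{j,n}$. By (\ref{dec}),
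\[
1-Q=(1-Q)(1-r)+\sum_\nu rH_{j,\nu}\,(1-q^{j,\nu}).
\]
The filters $1-Q$ and $rH_{j,\nu}$ have order at most $T$, and
\[
|1-Q|_1\le1+\rho^+,\qquad|rH_{j,\nu}|_1\le(2T+1)^{d/2}\|H_{j,\nu}\|\,|r|_2\le C\rho_j .
\]
Let $|\tau|\le L/2$, so that $|\tau|+T\le L$. Minkowski's inequality and (\ref{nj}) give
\[
\Big[E\big|((1-Q)(\Delta)s^j)_\tau\big|^2\Big]^{1/2}
\le C\theta_j\big(\rho^+n^{-d/2}+\rho_jn_j^{-d/2}\big)
\le\frac{C\theta_j\rho^+}{(2T+1)^{d/2}}.
\]
Multiply by $[E|\lambda_j|^2]^{1/2}$, use the independence of $\lambda_j$ and $s^j$, and sum over $j$. \qed

\subsection{Proof of Theorem \ref{t:crit}}
Let $\rho(I)<\infty$. Apply Lemma \ref{l:scale}, with $n_0=1$ and $n^*=\infty$, to the filters in the definition of $\rho(I)$. The resulting peaks lie in $I$. Thus $N_I\le Cu$, which is the first inequality.

Now let $a=\|N_I\|_{d,\infty}<\infty$; note that $a\ge1$. Where $N_I(\omega)<\infty$, let $F_\omega$ have the least $\ell_2$-norm among the filters realizing $N_I(\omega)$. This choice is Borel, since for each bound on the order the admissible pairs $(\omega,f)$ form a compact set with convex sections. As $\nabla F_\omega(\omega)=0$, Bernstein's inequality shows that $F_\omega$ is a $dN_I(\omega)$-peak.

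Lemma \ref{l:glue} with $U=N_I$ and $n=\lfloor cT\rfloor\ge1$ gives $Q$ with $\ord Q\le T$ and $|Q|_2^2\le C(a/T)^d$. The integrand in (\ref{rep}) lies in a finite-dimensional subspace of $I$, so $1-Q\in I$. For $T<1/c$ take $Q=1$. \qed

\subsection{Proof of Theorem \ref{t:form}}
Write $N=N_{(P)}$ and $v=\ln|P|$. By Theorem \ref{t:crit}, it suffices to compare $\Gamma(P)$ with $\|N\|_{d,\infty}$. We use that the conjugate function operator and the Poisson maximal operator, acting in any one variable, are bounded on weak $L^d(\T^d)$ for $d\ge2$. This follows by Marcinkiewicz interpolation from their boundedness on $L^p$, $1<p<\infty$ \cite{SW71,Zyg}.

\medskip\noindent\textsl{$1^0$. One variable.} Let $g\ne0$ be a filter on $\Z$. Factoring $g$ and reflecting its roots in the unit circle where needed, we get
\[
\ln|g(x)|=\mathrm{const}+\sum_{l=1}^{\kappa_g}\ln|1-a_le^{ix}|,\qquad0<|a_l|\le1,\quad\kappa_g\le2\ord g .
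\]
The Poisson operator $\Pi_y$, $y>0$, multiplies the $n$-th Fourier coefficient by $e^{-y|n|}$, and so replaces $a_l$ by $e^{-y}a_l$. For $|w|\le1$ and $0<t<1$ we have $|1-tw|^2-t|1-w|^2=(1-t)(1-t|w|^2)\ge0$. Therefore
\begin{equation}\label{maj}
\ln|g|\le\Pi_y\ln|g|+y\ord g .
\end{equation}
Let $D=-\frac{d}{dy}\Pi_y\big|_{y=0}$. At points where $g(x)\ne0$,
\begin{equation}\label{bl}
D\ln|g|(x)=\frac{\kappa_g-\beta_g(x)}2,\qquad\beta_g(x)=\sum_l\frac{1-|a_l|^2}{|1-a_le^{ix}|^2}.
\end{equation}
If $g$ has no zeros on $\T$, then $D\ln|g|$ and $(\ln|g|)'$ are, up to sign, conjugate functions of each other. Let $D_i$ denote $D$ acting in the variable $x_i$.

\medskip\noindent\textsl{$2^0$. The lower bound.} Let $\|N\|_{d,\infty}<\infty$. The support of a nonzero multiple of $P$ is at least as wide as that of $P$ in each coordinate, so $N\ge k$. By Bernstein's inequality, $N(\omega)\ge c/|\omega-a|$ for every zero $a$ of $P$. Since $N$ is integrable, almost every coordinate circle is free of zeros of $P$.

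Let $f\in(P)$ realize $N(\omega)<\infty$, and restrict $f$ and $P$ to the $i$-th coordinate circle through $\omega$. Since $\Pi_y\ln f(\omega)\le0=\ln f(\omega)$, formula (\ref{bl}) gives $\beta_f(\omega)\le\kappa_f\le2N(\omega)$. The roots of $P$ are among those of $f$, so $0\le\beta_P(\omega)\le\beta_f(\omega)$. Also $\kappa_P\le2k\le2N(\omega)$. By (\ref{bl}) again,
\[
|D_iv(\omega)|\le N(\omega).
\]
Taking conjugate functions, we obtain $\|\partial_iv\|_{d,\infty}\le C\|N\|_{d,\infty}$. Hence $\Gamma(P)\le C\|N\|_{d,\infty}$.

\medskip\noindent\textsl{$3^0$. Growth of $P$.} Let $\Gamma(P)<\infty$. Then $\nabla v$ is integrable, so again almost every coordinate circle is free of zeros. Consequently $h=\sum_i(|\partial_iv|+|D_iv|)$ satisfies $\|h\|_{d,\infty}\le C\Gamma(P)$. From now on let $\Pi_y$ act in all $d$ variables. The function $h^*=\sup_y\Pi_yh$ is dominated by an iterated one-variable maximal function, so $\|h^*\|_{d,\infty}\le C\Gamma(P)$.

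Put $v_y=\Pi_yv$. We have three estimates.
\begin{itemize}
\item Applying (\ref{maj}) in each variable in turn gives $v\le v_y+dky$ everywhere.
\item We have $\partial_yv_y=-\Pi_y\sum_iD_iv$, and $v_y\to v$ a.e.\ as $y\to0$. So $v_y(\omega)\le v(\omega)+yh^*(\omega)$ for a.e.\ $\omega$ and all $y$.
\item We have $\nabla v_y=\Pi_y\nabla v$, and a shift by at most $y$ changes the kernel of $\Pi_y$ by a bounded factor. So $|\nabla v_y(x)|\le Ch^*(\omega)$ for $|x-\omega|\le y$.
\end{itemize}
Take $y=|x-\omega|$. For a.e.\ $\omega$ and all $x$ we obtain
\begin{equation}\label{gr1}
v(x)-v(\omega)\le\Lambda|x-\omega|,\qquad\Lambda=\Lambda(\omega):=C\,(k+h^*(\omega))\ge k .
\end{equation}

Far from $\omega$ there is a better bound. Let $g$ be a filter on $\Z$ of order at most $k$, and let $0<r\le1$ and $R\ge r$. Trigonometric Lagrange interpolation at $2k+1$ equidistant nodes of $[-r,r]$ gives
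\[
\max_{|x|\le R}|g(x)|\le\sum_{l=0}^{2k}\frac{(CkR/r)^{2k}}{l!\,(2k-l)!}\max_{|x|\le r}|g(x)|\le\Big(\frac{CR}{r}\Big)^{2k}\max_{|x|\le r}|g(x)| .
\]
Apply this to $P(\omega+\cdot)$ in each variable with $r=k/\Lambda$, and use (\ref{gr1}) on the small cube:
\begin{equation}\label{gr2}
v(x)-v(\omega)\le Ck\ln\big(1+\Lambda|x-\omega|/k\big)\qquad\text{if }\Lambda|x-\omega|\ge k .
\end{equation}

\noindent\textsl{$4^0$. The upper bound.} We cancel this growth by a product of dilated kernels, as in the classical constructions of rapidly decreasing functions of exponential type. For a large integer $\kappa=\kappa(d)$ put
\[
\psi(x)=\prod_{i\ge0:\ 2^i\le k}\varphi_{\Lambda/2^i}(x-\omega)^{\kappa2^i},\qquad\ord\psi\le C\Lambda\ln(2k).
\]
Let $z=\Lambda|x-\omega|$. If $1\le z\le k$, the factor with $2^i\le z<2^{i+1}$ is at most $(1+c)^{-\kappa z/2}\le e^{-z}$. If $z>k$, the last factor is at most $(1+cz^2/k^2)^{-\kappa k/2}$. By (\ref{gr1}) and (\ref{gr2}), $|P(x)\psi(x)|\le|P(\omega)|$ in both cases. For $z\le1$ we have $|P(x)\psi(x)|\le e|P(\omega)|$.

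Thus $p=P\bar P\psi^2/|P(\omega)|^2$ lies in $(P)$, satisfies $0\le p\le e^2$ and $p(\omega)=1$, and has order at most $u=C\Lambda\ln(2k)$. By Bernstein's inequality, Lemma \ref{l:peak} applies with this $u$ and $B=B(d)$. Hence $N(\omega)\le C\Lambda(\omega)\ln(2k)$ a.e., and $\|N\|_{d,\infty}\le C\Gamma(P)\ln(2k)$. \qed

\subsection{Proof of Theorem \ref{t:inv}}
\noindent\textsl{$1^0$. Bounded signals.} The following lemma adapts an argument of Grothendieck \cite{Gro}.
\begin{lem}\label{l:bdd}
Let $\ord q^{(T)}\le T$ and $|q^{(T)}|_2\le\rho(2T+1)^{-d/2}$ for all $T$. Let $X$ be the space of bounded deterministic fields $h$ such that $(1-q^{(T)})(\Delta)h\to0$ uniformly as $T\to\infty$. Then $X$ is spanned by at most $\rho^2$ characters $\tau\mapsto e^{-ia^T\tau}$, $a\in\T^d$.
\end{lem}
\begin{proof}
Let $\langle h,h'\rangle$ be the limit of $(2T+1)^{-d}\sum_{|\tau|\le T}h_\tau\overline{h'_\tau}$ along a fixed free ultrafilter. On bounded fields this form is shift-invariant. The Cauchy--Schwarz inequality, applied to $(q^{(T)}(\Delta)h)_\tau$, gives $|h_\tau|^2\le\rho^2\langle h,h\rangle$ for $h\in X$. In particular, the form is an inner product on $X$.

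Let $h^1,\dots,h^n\in X$ be orthonormal. Taking $h=\sum_i\overline{h^i_\tau}\,h^i$ gives $\sum_i|h^i_\tau|^2\le\rho^2$ for each $\tau$. Averaging over $\tau$ gives $n\le\rho^2$. The shifts are commuting unitary operators on the finite-dimensional space $X$, and their joint eigenvectors are multiples of characters.
\end{proof}

\noindent\textsl{$2^0$. Proof of (i).} Let the filters $q^{(T)}$ certify $s\in\F_\infty(\theta,\rho)$, and let $X$ be as in Lemma \ref{l:bdd}. The filters annihilating $X$ form an ideal of codimension at most $\rho^2$. Fix $T$, and let $r$ be given by Lemma \ref{l:codim} for this ideal.

For a random variable $\xi$ with $E|\xi|^2\le1$, the field $h_\tau=E\{\xi\,((1-q^{(T)})(\Delta)s)_\tau\}$ is bounded. Since filters commute,
\[
\sup_\tau\big|((1-q^{(T')})(\Delta)h)_\tau\big|\le|1-q^{(T)}|_1\,\theta\,(2T'+1)^{-d/2}\to0,\qquad T'\to\infty .
\]
Thus $h\in X$ and $(1-r)(\Delta)h=0$. As $\xi$ is arbitrary, $(1-r)(1-q^{(T)})\in I_s$. So $Q=r+(1-r)q^{(T)}$ reproduces $s$ exactly. It has order at most $2T$, and $|Q|_2\le2\rho(T+1)^{-d/2}$ because $0\le r\le1$. This proves (i).

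\medskip\noindent\textsl{$3^0$. Ellipticity is sufficient.} Let $P$ be elliptic. If $d=1$, or if $P$ is a monomial, then $(P)$ has finite codimension and Lemma \ref{l:codim} applies. Otherwise, let $a$ be a zero of $P$ and $l=\deg\ini_aP$. Near $a$, $|P(x)|$ is of exact order $|x-a|^l$ and $|\nabla P(x)|=O(|x-a|^{l-1})$. So the zeros are finite in number, and $|\nabla\ln|P||=O(|x-a|^{-1})$ near each of them. Hence $\Gamma(P)<\infty$, and $\rho(P)<\infty$ by Theorem \ref{t:form}.

\medskip\noindent\textsl{$4^0$. Ellipticity is necessary.}
\begin{lem}\label{l:ell}
Every ideal $I$ with $\rho=\rho(I)<\infty$ contains an elliptic filter.
\end{lem}
\begin{proof}
Let $q^{(T)}$ be the filters in the definition of $\rho(I)$, and let $Z$ be the set of common zeros of $I$ on $\T^d$. The characters with frequencies in $Z$ are reproduced by every $q^{(T)}$, so $Z$ is finite by Lemma \ref{l:bdd}. Fix $a\in Z$ and a unit vector $e\in\R^d$. We claim that $(\ini_ap)(e)\ne0$ for some $p\in I\setminus\{0\}$.

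Put $f_T(x)=q^{(T)}(a+x/T)$. Since $|q^{(T)}|_1\le\rho$, these entire functions satisfy $|f_T(z)|\le\rho\exp\sum_i|\Im z_i|$, and $|\partial_if_T|\le\rho$ on $\R^d$. Moreover, $\int_{[-\pi T,\pi T]^d}|f_T|^2\le C\rho^2$. A subsequence converges locally uniformly to an entire function $f$. On $\R^d$ this function is Lipschitz and square integrable, so it tends to $0$ at infinity.

Suppose that the claim fails. Fix $l$, and let $W$ be the space of Taylor polynomials of degree at most $l$ of the functions $p(a+x)$, $p\in I$. Choose a basis $(w_i)$ of $W$ adapted to the filtration by order of vanishing at $0$. The initial forms $w_i^0$ of the $w_i$, of degrees $l_i$, are then linearly independent. Each is the initial form of an element of $I$, so each vanishes on the line $\R e$.

The Taylor polynomial of $1-f_T$ is a linear combination of the polynomials $T^{l_i}w_i(x/T)$, which converge to the $w_i^0$. By linear independence, its coefficients stay bounded along our subsequence. Hence the Taylor polynomial of $1-f$ is a combination of the $w_i^0$, and vanishes on $\R e$. Since $l$ is arbitrary, $f\equiv1$ on $\R e$. This contradiction proves the claim.

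By compactness of the sphere, there are finitely many $p_i\in I$ whose initial forms at $a$ have no common zero on it. Replacing the $p_i$ by powers, we may assume that these forms have the same degree $k_a$. Then $P_a=\sum_ip_i\bar p_i\in I$ is nonnegative, and its initial form at $a$ has degree $2k_a$ and is positive off the origin.

Let $g_1,\dots,g_n$ generate $I$. Then $P_*=\sum_ig_i\bar g_i$ vanishes exactly on $Z$. For an integer $\kappa\ge1$ exceeding all $k_a$, put
\[
P=P_*^\kappa+\sum_{a\in Z}P_a\prod_{b\in Z\setminus\{a\}}\Big(\sum_{i=1}^d\big(1-\cos(x_i-b_i)\big)\Big)^\kappa\in I .
\]
This filter is positive off $Z$. At $a\in Z$, all terms except the one containing $P_a$ are $O(|x-a|^{2\kappa})$. So $\ini_aP$ is a positive multiple of $\ini_aP_a$, and $P$ is elliptic.
\end{proof}

\noindent\textsl{$5^0$. Conclusion.} If $s\in\F_\infty(\theta,\rho)$, then $\rho(I_s)<\infty$ by (i), and $I_s$ contains an elliptic filter by Lemma \ref{l:ell}. Conversely, if $I_s$ contains an elliptic $P$, then $\rho(I_s)\le\rho(P)<\infty$ by $3^0$. This proves (ii). If $\rho(P)<\infty$, some multiple of $P$ is elliptic. Initial forms are multiplicative, so $P$ itself is elliptic. Together with $3^0$, this proves (iii). \qed

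\subsection{Proof of Theorem \ref{t:opt}}
\noindent\textsl{$1^0$.} Every ideal $I$ equals $I_s$ for some centred Gaussian field $s$. Indeed, choose a basis of the quotient of the ring of filters by $I$; it is at most countable. Let $\Phi$ be the linear map that vanishes on $I$ and sends this basis to independent $\mathcal N(0,1)$ variables. Put $s_\tau=\Phi(e^{-i\tau^Tx})$. Then $(p(\Delta)s)_\tau=\Phi(e^{-i\tau^Tx}p)$, which vanishes a.s.\ exactly when $p\in I$.

\medskip\noindent\textsl{$2^0$.} Put $n_j=\lfloor\rho_j^{2/d}/C_1\rfloor$ and $n=\sum_jn_j$, where $C_1=C_1(d)$ is large. With $\rho_0=C_1^{d/2}$ we have $n_j\ge1$ and $n\ge cA$. We choose $n$ pairwise coprime filters.

For $d=1$ take $e^{ix}-\zeta$, with $\zeta$ running over the $n$-th roots of unity. For $d\ge2$ take
\[
P_b(x)=b(1-\cos x_1)+\sum_{i\ge2}(1-\cos x_i)
\]
for $n$ distinct values $b\in[1,2]$. A common divisor of two of these divides both $1-\cos x_1$ and $\sum_{i\ge2}(1-\cos x_i)$, so it is a monomial. Since $|\nabla\ln P_b(x)|\le C/|x|$, Theorem \ref{t:form} gives $\rho(P_b)\le C$.

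Split the $n$ filters into groups of sizes $n_j$, and let $R_j$ be the product of the $j$-th group. Then $\rho(R_j)^{2/d}\le Cn_j$. For $d=1$ this is Lemma \ref{l:codim}. For $d\ge2$ it follows from Theorem \ref{t:crit}, (\ref{subadd}) and Lemma \ref{l:weak}. So $\rho(R_j)\le\rho_j$ if $C_1$ is large enough.

Take independent centred Gaussian fields $s^j$ with $I_{s^j}=(R_j)$. Then $s^j\in\F_\infty(0,\rho_j)$. By independence and coprimality, their sum $s$ has $I_s=\bigcap_j(R_j)=(R_1\cdots R_m)$.

\medskip\noindent\textsl{$3^0$.} Let $\ord q\le T$ and $1-q\in I_s$. For $d=1$, averaging $q$ over the $n$-th roots of unity gives $\sum_{\tau\in n\Z}q_\tau=1$. Hence $|q|_2^2\ge(1+2T/n)^{-1}$.

For $d\ge2$, $1-q$ vanishes at $0$ to order at least $2n$. So $\sum_\tau q_\tau w(\tau)=w(0)$ for every polynomial $w$ of total degree less than $2n$. Let $\kappa$ be the largest odd integer with $d(\kappa-1)<2n$; then $\kappa\ge n/d$. The function $w_0(t)=\sin(\kappa\arcsin t)/(\kappa t)$ is a polynomial of degree $\kappa-1$. It satisfies $w_0(0)=1$ and $|w_0(t)|\le\min\{1,1/(\kappa|t|)\}$ on $[-1,1]$. With $w(\tau)=\prod_iw_0(\tau_i/T)$ we get
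\[
1\le|q|_2^2\sum_{|\tau|\le T}w(\tau)^2\le C|q|_2^2\,(1+T/n)^d .
\]
This proves the bound on $|q|_2$ for every $d$. Letting $T\to\infty$ gives $\rho(I_s)^{2/d}\ge cA$. By Theorem \ref{t:inv}(i), $s\in\F_\infty(\theta,\rho)$ implies $\rho(I_s)\le C\rho$, and the remaining assertion follows. \qed

\end{document}
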